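# A DISCREPANCY PRINCIPLE FOR LAVRENTIEV REGULARIZATION OF MONOTONE ILL-POSED EQUATIONS WITHOUT A SMALLNESS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George (2014) obtained an order optimal estimate for Tautenhahn's discrepancy principle in Lavrentiev regularization, using a general source condition and a center-type condition with $K_0\|x_0-\hat x\|<2/9$. We consider monotone operators that are Fréchet differentiable on a sufficiently large ball. We show that the sharp bound is $1$ if every root of the discrepancy equation is admitted, and that no bound is needed if the parameter is selected by an equal-area rule. For small noise levels, this rule allows the center-type condition to be replaced by a one-sided range inclusion near the solution. Without any nonlinearity condition, it converges to the solution nearest to the initial guess and attains the known a priori rates under variational source conditions.

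*2020 Mathematics Subject Classification:* 65J15, 65J20, 47J06, 47H05.

*Keywords:* Lavrentiev regularization, monotone operator, discrepancy principle, source condition, quasi-optimality.

## 1. Introduction

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $U(x,r)$ for its open balls. This paper is concerned with the ill-posed equation

$$F(x)=y, \tag{1.1}$$

in which $F:D(F)\subset X\to X$ is monotone, that is,

$$\langle F(x)-F(x'),x-x'\rangle\ge 0\qquad (x,x'\in D(F)). \tag{1.2}$$

We fix a solution $\hat x$ of (1.1) and suppose that only $\delta>0$ and data $y^\delta$ with

$$\|y-y^\delta\|\le\delta \tag{1.3}$$

are known. Given an initial guess $x_0$ and $\alpha>0$, Lavrentiev's method approximates $\hat x$ by the solution $x_\alpha^\delta$ of

$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.4}$$

Tautenhahn [12] proposed to determine $\alpha$ from the equation

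$$\Delta(\alpha):=\|\alpha(F'(x_\alpha^\delta)+\alpha I)^{-1}(F(x_\alpha^\delta)-y^\delta)\|=c\delta. \tag{1.5}$$

For linear $F$ this is the rule of Raus, which is order optimal [7] and even quasi-optimal [9, 10]. For nonlinear $F$, Hölder source conditions were treated in [12], and general source conditions by Mahale and Nair [6]. Argyros and George [1, Theorem 3.9] replaced the nonlinearity condition of [6] by a center-type condition (Assumption 2.3 below). Their theorem requires $c>2$, a further bound linking the derivatives at different points, and

$$K_0\|x_0-\hat x\|<2/9.$$

Smallness conditions persist in later work. Boţ and Hofmann [2, Proposition 5.2] compare the nonlinear and the linearized bias under a nonlinearity condition whose constant satisfies $k_0\|x_0-\hat x\|<2$. The rates of Singh and Sharma [11] for an iterated form of (1.4) need a small source element. Another parameter choice for (1.4) is studied in [3].

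Without a nonlinearity condition, Hofmann, Kaltenbacher and Resmerita [4] obtained rates under variational source conditions, for an a priori choice and for the Lepskii principle. They could not do so for their variant of the discrepancy principle, and suggested that this may reflect an intrinsic deficit of such principles [4, Remark 7].

For nonlinear $F$, equation (1.5) can have many roots, and it matters which one is taken. We choose $\alpha$ so as to maximize

$$\int_\alpha^\infty\frac{\Delta(\beta)-c\delta}{\beta^2}\,d\beta. \tag{1.6}$$

We call this the *equal-area rule*, by analogy with Maxwell's construction. It selects a root of (1.5) whenever $F'$ is continuous and $\|F(x_0)-y^\delta\|>c\delta$. For any $c>1$, and for $F$ differentiable on the ball specified in Assumption 2.1, we prove the following.

1. Under the center-type condition and the source condition of [1], the rule has the optimal order for *every* value of $K_0\|x_0-\hat x\|$. For small $\delta$, a one-sided range inclusion on an arbitrarily small ball about $\hat x$ can replace the center-type condition (Theorem 3.10).
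2. With no nonlinearity condition, the rule converges to the solution nearest to $x_0$ and attains the rates of [4, Theorem 5] under the source condition used there (Corollary 3.8). The best of these rates is $\delta^{1/3}$. In this generality no choice among the roots of (1.5) can guarantee more, even if $x_0-\hat x$ lies in the range of $F'(\hat x)$ (Example 4.4).
3. Under the center-type condition with $K_0\|x_0-\hat x\|<1$, or the condition of [6] with any constant, *every* root of (1.5) is quasi-optimal (Theorem 3.11). The bound $1$ is sharp (Example 4.3).

Comparing increments of $x_\alpha^\delta$ with the noise bound $\delta/\alpha$ is the idea behind the Lepskii principle (see [4, 8]), and our rule is indebted to it. The main new tool is Lemma 3.6, which controls $\Delta$ in mean square by monotonicity alone.

Section 2 contains the assumptions and auxiliary results. The error estimates are proved in Section 3, and Section 4 gives examples.

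## 2. Basic assumptions and some preliminary results

Put $\xi:=x_0-\hat x$. The first assumption is in force throughout Sections 2 and 3.

**Assumption 2.1.** We have $c>1$, and there is $r>c\|\xi\|/\sqrt{c^2-1}$ such that $U:=U(x_0,r)\subseteq D(F)$ and $F$ is monotone and Fréchet differentiable on $U$.

For comparison, [1] asks for $r>\|\xi\|+\delta/\alpha$ with $\delta/\alpha\le\|\xi\|/(c-1)$. This is ensured by the stronger requirement $r>c\|\xi\|/(c-1)$.

Solutions of (1.4) are always sought in $U$. For $\rho\in(0,\infty]$ let $V_\rho:=\{x\in U:\|x-\hat x\|<\rho\}$. Our nonlinearity condition is the following.

**Assumption 2.2.** There are a bounded linear monotone operator $B$ and constants $M\ge0$, $\rho\in(0,\infty]$ such that for all $x\in V_\rho$ and $h\in X$ some $k\in X$ satisfies

$$[B-F'(x)]h=F'(x)k,\qquad \|k\|\le M\|h\|.$$

Thus the range of $B$ lies in that of $F'(x)$, uniformly in $x$. The reverse inclusion is not required. The next two conditions are those of [1] and [6], respectively, stated on $U$.

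**Assumption 2.3.** There is $K_0>0$ such that for all $x\in U$ and $h\in X$ some $k\in X$ satisfies

$$[F'(x_0)-F'(x)]h=F'(x)k,\qquad \|k\|\le K_0\|x-x_0\|\,\|h\|.$$

**Assumption 2.4.** There is $K>0$ such that for all $x,x'\in U$ and $h\in X$ some $k\in X$ satisfies

$$[F'(x')-F'(x)]h=F'(x)k,\qquad \|k\|\le K\|x-x'\|\,\|h\|.$$

Assumption 2.4 implies Assumption 2.3 with $K_0=K$. The latter implies Assumption 2.2 with $B=F'(x_0)$, $M=K_0r$ and $\rho=\infty$. Under Assumption 2.4 one may also take $B=F'(\hat x)$ and $M=2Kr$.

**Assumption 2.5.** There is a continuous, strictly increasing function $\varphi:(0,a]\to(0,\infty)$ with $\varphi(0+)=0$ such that

$$\|\alpha(B+\alpha I)^{-1}\xi\|\le\varphi(\alpha)\qquad(0<\alpha\le a).$$

By the spectral theorem, this holds if $B$ is self-adjoint with $\|B\|\le a$, $\xi=\varphi(B)v$ with $\|v\|\le1$, and $\sup_\lambda\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$. So it covers the source condition of [1].

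Each $F'(x)$, $x\in U$, is monotone. For a bounded linear monotone operator $A$ and $\alpha>0$, the operator $A+\alpha I$ is invertible and

$$\|\alpha(A+\alpha I)^{-1}\|\le1,\qquad\|(A+\alpha I)^{-1}A\|\le1 \tag{2.1}$$

(see [2, 12]). For $0<\beta\le\alpha$ we have

$$\beta(A+\beta I)^{-1}=\Big[\tfrac\beta\alpha I+\big(1-\tfrac\beta\alpha\big)\beta(A+\beta I)^{-1}\Big]\alpha(A+\alpha I)^{-1},$$

and the bracket has norm at most $1$. Hence

$$\omega_\rho(\alpha):=\sup_{x\in V_\rho}\|\alpha(F'(x)+\alpha I)^{-1}\xi\|$$

is nondecreasing in $\alpha$.

Let $x_\alpha$ be the solution of (1.4) with exact data $y$, and define

$$g(\alpha):=\|\xi\|^2-\|x_\alpha-x_0\|^2,\qquad T_0:=\frac{\|\xi\|}{\delta\sqrt{c^2-1}},\qquad T:=\frac{\sqrt{r^2-\|\xi\|^2}}{\delta}.$$

Assumption 2.1 gives $T_0<T$. The next proposition is largely standard (cf. [4, 12]); we prove it in the form needed here.

**Proposition 2.6.**

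(1) *Equation (1.4) has at most one solution in $U$, and it has one if $1/\alpha<T$. The element $x_\alpha$ exists for all $\alpha>0$.*

(2) *Whenever $x_\alpha^\delta$ exists,*

$$\|x_\alpha^\delta-x_0\|^2\le\|\xi\|^2+\delta^2/\alpha^2,\qquad\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha. \tag{2.2}$$

*If also $1/\alpha>T_0$, then $\Delta(\alpha)\le\|F(x_\alpha^\delta)-y^\delta\|<c\delta$.*

(3) *The function $g$ is nondecreasing, and*

$$\|x_\alpha-\hat x\|^2\le g(\alpha)\le\min\{\|\xi\|^2,\ 2\|\xi\|\,\|x_\alpha-\hat x\|\}. \tag{2.3}$$

*If $\hat x$ is a solution of (1.1) nearest to $x_0$, then $g(0+)=0$.*

*Proof.* Put $G(x):=F(x)-y^\delta+\alpha(x-x_0)$. By (1.2), $\|G(x)-G(x')\|\ge\alpha\|x-x'\|$. This gives uniqueness and the second estimate in (2.2).

Suppose that $x\in U$ and $\langle G(x),\hat x-x\rangle\ge0$, and let $e:=x-\hat x$. Monotonicity yields

$$\|e\|^2\le\langle\xi,e\rangle+\tfrac\delta\alpha\|e\|. \tag{2.4}$$

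Therefore

$$\|x-x_0\|^2=\|\xi\|^2-2\langle\xi,e\rangle+\|e\|^2\le\|\xi\|^2-\|e\|^2+2\tfrac\delta\alpha\|e\|\le\|\xi\|^2+\tfrac{\delta^2}{\alpha^2}. \tag{2.5}$$

This proves (2.2). The rest of (2) follows from (2.1) and $\|F(x_\alpha^\delta)-y^\delta\|^2\le\alpha^2\|\xi\|^2+\delta^2$.

For existence we use the Browder–Hartman–Stampacchia theorem [5, Chapter III]: if $G$ is continuous and monotone on a nonempty closed bounded convex set $C$, then some $x\in C$ satisfies $\langle G(x),z-x\rangle\ge0$ for all $z\in C$. If $1/\alpha<T$, let $C$ be the closed ball about $x_0$ of radius $r'$, where $\|\xi\|^2+\delta^2/\alpha^2<r'^2<r^2$. By (2.5), $x$ is an interior point of $C$, so $G(x)=0$. For exact data this argument works for all $\alpha>0$ and needs only $r>\|\xi\|$.

With $e=x_\alpha-\hat x$ we have $g(\alpha)=2\langle\xi,e\rangle-\|e\|^2$. Together with (2.4) for $\delta=0$, this gives (2.3).

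Let $\beta<\alpha$, $p:=x_\alpha-x_0$ and $w:=x_\beta-x_\alpha$. Monotonicity gives $\langle\alpha p-\beta(p+w),w\rangle\ge0$, so $\langle p,w\rangle\ge0$ and

$$g(\alpha)-g(\beta)=2\langle p,w\rangle+\|w\|^2\ge\|x_\beta-x_\alpha\|^2.$$

Thus $g$ is nondecreasing, and $x_\alpha$ converges as $\alpha\to0$ to some $\tilde x$ with $\|\tilde x-x_0\|\le\|\xi\|$. By continuity $F(\tilde x)=y$. If $\hat x$ is a nearest solution, then $\|\tilde x-x_0\|=\|\xi\|$, that is, $g(0+)=0$. $\square$

It is convenient to use the variable $t=1/\alpha$. Put $u(0):=x_0$ and, for $0<t<T$,

$$u(t):=x_{1/t}^\delta,\qquad d(t):=\Delta(1/t),\qquad R_t:=(I+tF'(u(t)))^{-1}.$$

By (2.2) and (2.3),

$$\|u(t)-\hat x\|\le\|\xi\|+\delta t. \tag{2.6}$$

As in the linear case, $d$ is the speed of the path $u$.

**Lemma 2.7.** *The path $u$ is Lipschitz on $[0,T)$, and $\|F(u(t))-y^\delta\|$ is nonincreasing. On $(0,T)$ the path is differentiable, with*

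$$t\,u'(t)=R_t(u(t)-x_0),\qquad d(t)=\|u'(t)\|,\qquad 2t\,d(t)^2\le\frac{\mathrm d}{\mathrm dt}\|u(t)-x_0\|^2. \tag{2.7}$$

*Proof.* Since $u(t)-x_0=-t(F(u(t))-y^\delta)$, we have for $s,t\in[0,T)$

$$(I+tF)(u(s))-(I+tF)(u(t))=(t-s)(F(u(s))-y^\delta). \tag{2.8}$$

The map $I+tF$ does not decrease distances, so

$$\|u(s)-u(t)\|\le|t-s|\,\|F(u(s))-y^\delta\|.$$

For $s<t$, the triangle inequality now gives

$$t\|F(u(t))-y^\delta\|=\|u(t)-x_0\|\le t\|F(u(s))-y^\delta\|.$$

Hence the residual is nonincreasing, and $\|F(x_0)-y^\delta\|$ is a Lipschitz constant for $u$.

As $s\to t$, the left side of (2.8) equals $(I+tF'(u(t)))(u(s)-u(t))+o(|s-t|)$. Thus $u'(t)=-R_t(F(u(t))-y^\delta)$, which gives the two identities in (2.7). Finally,

$$\langle u(t)-x_0,u'(t)\rangle=t\langle(I+tF'(u(t)))u'(t),u'(t)\rangle\ge t\,d(t)^2.\qquad\square$$

**Lemma 2.8.** *Under Assumptions 2.2 and 2.5, $\omega_\rho(\alpha)\le(1+M)\varphi(\alpha)$ for $0<\alpha\le a$.*

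*Proof.* Let $z:=\alpha(B+\alpha I)^{-1}\xi$ and $x\in V_\rho$. Then

$$\alpha\xi=(B+\alpha I)z=(F'(x)+\alpha I)z+F'(x)k,\qquad\|k\|\le M\|z\|.$$

Apply $(F'(x)+\alpha I)^{-1}$ and use (2.1). $\square$

## 3. Error estimates

We first estimate the bias. A continuation argument, familiar from global inversion theorems, avoids the Taylor remainder whose absorption causes the smallness condition in [1].

**Theorem 3.1.** *If $\rho\in(0,\infty]$ and $\omega_\rho(\alpha)<\rho$, then $\|x_\alpha-\hat x\|\le\omega_\rho(\alpha)$.*

*Proof.* For $\theta\in[0,1]$ consider the equation

$$F(x)+\alpha(x-\hat x-\theta\xi)=y.$$

The ball about $\hat x+\theta\xi$ of radius $r-(1-\theta)\|\xi\|>\theta\|\xi\|$ lies in $U$. So the existence argument of Proposition 2.6 gives a unique solution $x(\theta)\in U$, with $x(0)=\hat x$ and $x(1)=x_\alpha$.

By monotonicity, $\|x(\theta)-x(\theta')\|\le|\theta-\theta'|\,\|\xi\|$. Differentiating as in Lemma 2.7, we obtain

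$$x'(\theta)=\alpha(F'(x(\theta))+\alpha I)^{-1}\xi.$$

If there were a first $\theta$ with $\|x(\theta)-\hat x\|=\rho$, the mean value inequality would give $\rho\le\omega_\rho(\alpha)$. Hence the curve stays in $V_\rho$, and the same inequality proves the claim. $\square$

### 3.1. A priori parameter choice

As in [1, 6], let $\psi(\lambda):=\lambda\varphi^{-1}(\lambda)$. For $0<\delta\le a\varphi(a)$, the parameter $\alpha_\delta:=\varphi^{-1}(\psi^{-1}(\delta))$ satisfies

$$\varphi(\alpha_\delta)=\delta/\alpha_\delta=\psi^{-1}(\delta). \tag{3.1}$$

The order $\psi^{-1}(\delta)$ is the optimal one of the linear theory [7]. Proposition 2.6, Lemma 2.8 and Theorem 3.1 immediately give the following.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 2.5 hold, and let $\delta\le a\varphi(a)$. If $(1+M)\psi^{-1}(\delta)<\rho$ and $\psi^{-1}(\delta)^2<r^2-\|\xi\|^2$, then*

$$\|x_{\alpha_\delta}^\delta-\hat x\|\le(2+M)\psi^{-1}(\delta).$$

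### 3.2. A posteriori parameter choice

In the variable $t$, the criterion (1.6) reads as follows.

**Rule 3.3** (equal-area rule). Let $t_*$ be any maximizer on $[0,T)$ of

$$H(t):=\int_0^t(d(\tau)-c\delta)\,d\tau,$$

and put $x_*^\delta:=u(t_*)$.

Thus $H(t)$ is the length of the path up to time $t$, minus $c\delta t$. The residual $\|F(u(t))-y^\delta\|$ is nonincreasing and dominates $d(t)$. One may therefore stop following the path once the residual is below $c\delta$, and neither $T$ nor $\|\xi\|$ has to be known.

**Proposition 3.4.** *A maximizer exists. Every maximizer satisfies $t_*\le T_0$ and*

$$\|u(s)-u(t_*)\|\le c\delta(s-t_*)\qquad(t_*\le s<T), \tag{3.2}$$

$$\int_s^{t_*}d(\tau)\,d\tau\ge c\delta(t_*-s)\qquad(0\le s\le t_*). \tag{3.3}$$

*If $F'$ is continuous and $\|F(x_0)-y^\delta\|>c\delta$, then $t_*>0$ and $1/t_*$ is a root of (1.5).*

*Proof.* The function $H$ is continuous, and it decreases strictly on $[T_0,T)$ by Proposition 2.6(2). This gives existence and $t_*\le T_0$. Both inequalities follow from $H(s)\le H(t_*)$ and $d=\|u'\|$.

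If $\|F(x_0)-y^\delta\|>c\delta$, then for small $t>0$

$$H(t)\ge\|u(t)-x_0\|-c\delta t=t(\|F(u(t))-y^\delta\|-c\delta)>0.$$

So $t_*>0$. If $F'$ is continuous, then so is $d$, and $H'(t_*)=0$. $\square$

The next lemma is the last step in each of the three theorems below.

**Lemma 3.5.** *Let $\varepsilon>0$, $s:=\varepsilon/\delta$, $t\in[0,T_0]$ and $L\ge c$. Assume that $\|x_\beta-\hat x\|\le\varepsilon$ for $0<\beta\le1/s$. If $t<s\le T_0$, assume also that $\|u(s)-u(t)\|\le L\varepsilon$. Then*

$$\|u(t)-\hat x\|\le\max\{(L+2)\varepsilon,\ \varepsilon+\delta t\}.$$

*Proof.* If $t\ge s$, then (2.2) gives the bound $\varepsilon+\delta t$. If $t<s\le T_0$, then $\|u(s)-\hat x\|\le2\varepsilon$, which gives the bound $(L+2)\varepsilon$. If $s>T_0$, then $\|\xi\|=\sqrt{c^2-1}\,\delta T_0\le c\varepsilon$, and (2.6) gives the bound $(c+1)\varepsilon$. $\square$

By (3.2), one can take $L=c$ when $t=t_*$. It remains to bound $\delta t_*$. Pointwise control of $d$ is not available for this in general (Example 4.2), but control in mean square is.

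**Lemma 3.6.** *For $0<s\le t<T$,*

$$\int_s^t(d(\tau)^2-\delta^2)\,d\tau\le\frac1{2s}\Big(g(2/s)+\frac43\delta^2s^2\Big).$$

*Proof.* Let $\gamma(\tau):=\|\xi\|^2+\delta^2\tau^2-\|u(\tau)-x_0\|^2$. This function is Lipschitz, and it is nonnegative by (2.2). By (2.7), $d(\tau)^2-\delta^2\le-\gamma'(\tau)/(2\tau)$. Integration by parts gives

$$\int_s^t(d(\tau)^2-\delta^2)\,d\tau\le\frac{\gamma(s)}{2s}-\frac{\gamma(t)}{2t}-\int_s^t\frac{\gamma(\tau)}{2\tau^2}\,d\tau\le\frac{\gamma(s)}{2s}.$$

To estimate $\gamma(s)$, put $p:=x_{2/s}-x_0$ and $w:=u(s)-x_{2/s}$. Then

$$F(x_{2/s})=y-2p/s,\qquad F(u(s))=y^\delta-(p+w)/s.$$

Monotonicity gives $\langle s(y^\delta-y)+p-w,w\rangle\ge0$, so $\langle p,w\rangle\ge\|w\|^2-\delta s\|w\|$. Hence

$$\|p+w\|^2-\|p\|^2\ge3\|w\|^2-2\delta s\|w\|\ge-\tfrac13\delta^2s^2.$$

This means that $\gamma(s)\le g(2/s)+\frac43\delta^2s^2$. $\square$

We use the constants

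$$\kappa:=1+\frac7{6(c^2-1)},\qquad C_1:=\max\{c+2,\ \kappa+1\},\qquad C_2:=\max\Big\{c+2,\ \frac{c+1}{c-1}\Big\}.$$

**Theorem 3.7.** *Let Assumption 2.1 hold. For any $\alpha>0$ put $\varepsilon:=\max\{\sqrt{g(\alpha)},\,2\delta/\alpha\}$. Then*

$$\delta t_*\le\kappa\varepsilon,\qquad\|x_*^\delta-\hat x\|\le C_1\varepsilon.$$

*Proof.* Let $s:=\varepsilon/\delta$. Then $2/s\le\alpha$, so $g(2/s)\le\varepsilon^2=\delta^2s^2$. Suppose that $t_*>s$. By (3.3), the Cauchy–Schwarz inequality and Lemma 3.6,

$$c^2\delta^2(t_*-s)\le\int_s^{t_*}d(\tau)^2\,d\tau\le\delta^2(t_*-s)+\tfrac76\delta^2s.$$

Thus $t_*\le\kappa s$, and this is trivially true if $t_*\le s$. For $\beta\le1/s$, (2.3) gives $\|x_\beta-\hat x\|\le\sqrt{g(\alpha)}\le\varepsilon$. Now apply Lemma 3.5 with $L=c$. $\square$

**Corollary 3.8.** *Let Assumption 2.1 hold.*

(1) *If $\hat x$ is a solution nearest to $x_0$, then $x_*^\delta\to\hat x$ as $\delta\to0$, uniformly over the data satisfying (1.3).*

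(2) *Let $0\le b<1$, and let $\zeta,\Psi$ be nonnegative functions with $\zeta(\Gamma)\le\Gamma/\alpha+\Psi(\alpha)$ for all $\Gamma\ge0$ and $\alpha>0$. Suppose that*

$$\langle\xi,x-\hat x\rangle\le b\|x-\hat x\|^2+\zeta\big(\langle F(x)-y,x-\hat x\rangle\big) \tag{3.4}$$

*holds at the points $x=x_\alpha$, $0<\alpha\le\alpha_0$. Then*

$$\|x_*^\delta-\hat x\|\le C_1\max\{4,(1-b)^{-1/2}\}\inf_{0<\alpha\le2\alpha_0}\max\{\sqrt{\Psi(\alpha)},\ \delta/\alpha\}.$$

*Proof.* (1) In Theorem 3.7 let first $\delta\to0$ and then $\alpha\to0$, and use Proposition 2.6(3).

(2) Put $e:=x_{\alpha/2}-\hat x$ and $\Gamma:=\langle F(x_{\alpha/2})-y,e\rangle\ge0$. The equation for $x_{\alpha/2}$ gives $\langle\xi,e\rangle=\|e\|^2+2\Gamma/\alpha$. So (3.4) implies $(1-b)\|e\|^2+\Gamma/\alpha\le\Psi(\alpha)$, and

$$g(\alpha/2)=\|e\|^2+4\Gamma/\alpha\le\max\{4,(1-b)^{-1}\}\Psi(\alpha).$$

Apply Theorem 3.7 with $\alpha/2$. $\square$

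Inequality (3.4) is the variational source condition of [4]. The rate is the one obtained in [4, Theorem 5] by an a priori choice or by the Lepskii principle; here it is attained by the discrepancy principle (1.5). For $\zeta(\Gamma)=\Gamma^\mu$ with $0<\mu\le1/2$, one can take $\Psi(\alpha)=\alpha^{\mu/(1-\mu)}$, which gives $O(\delta^{\mu/(2-\mu)})$.

To pass beyond $\delta^{1/3}$, we bound $d$ pointwise in terms of $\omega_\rho$.

**Lemma 3.9.** *Let $\max\{\omega_\rho(\alpha),\delta/\alpha\}\le\varepsilon<\rho$ and $s:=\varepsilon/\delta$. Then $\|x_\beta-\hat x\|\le\varepsilon$ for $0<\beta\le\alpha$, and in particular for $\beta\le1/s$. Moreover,*

$$d(t)\le\delta+2\varepsilon/t\qquad\text{if } s\le t<T\text{ and }\varepsilon+\delta t<\rho.$$

*Proof.* The first claim follows from Theorem 3.1, because $\omega_\rho$ is nondecreasing and $1/s\le\alpha$. For the stated $t$ it gives $\|u(t)-\hat x\|\le\varepsilon+\delta t$, so $u(t)\in V_\rho$. By (2.7) and (2.1),

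$$t\,d(t)\le\|R_t\xi\|+\|u(t)-\hat x\|\le\omega_\rho(1/t)+\varepsilon+\delta t\le2\varepsilon+\delta t.\qquad\square$$

For $\rho<\infty$ define $\varepsilon_0>0$ by

$$\varepsilon_0+\kappa\max\{\sqrt{2\|\xi\|\varepsilon_0},\ 2\varepsilon_0\}=\rho,$$

and put $\varepsilon_0:=\infty$ if $\rho=\infty$. We can now state the main result.

**Theorem 3.10.** *Let Assumption 2.1 hold, and let $x_*^\delta$ be given by Rule 3.3.*

(1) *If $\rho\in(0,\infty]$, $\alpha>0$ and $\max\{\omega_\rho(\alpha),\delta/\alpha\}\le\varepsilon<\varepsilon_0$, then $\|x_*^\delta-\hat x\|\le C_2\varepsilon$.*

(2) *If Assumptions 2.2 and 2.5 hold, $\delta\le a\varphi(a)$ and $(1+M)\psi^{-1}(\delta)<\varepsilon_0$, then*

$$\|x_*^\delta-\hat x\|\le C_2(1+M)\,\psi^{-1}(\delta).$$

(3) *If Assumption 2.3 holds with any $K_0$, and Assumption 2.5 holds with $B=F'(x_0)$, then for all $\delta\le a\varphi(a)$*

$$\|x_*^\delta-\hat x\|\le C_2(1+K_0r)\,\psi^{-1}(\delta).$$

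*Proof.* (1) Lemma 3.9 and (2.3) give $g(\alpha)\le2\|\xi\|\varepsilon$. By Theorem 3.7,

$$\varepsilon+\delta t_*\le\varepsilon+\kappa\max\{\sqrt{2\|\xi\|\varepsilon},\,2\varepsilon\}<\rho.$$

Let $s:=\varepsilon/\delta$ and suppose that $t_*>s$. Then Lemma 3.9 applies on all of $[s,t_*]$. For $s\le t<t_*$, (3.3) yields

$$c\delta\le\frac1{t_*-t}\int_t^{t_*}d(\tau)\,d\tau\le\delta+\frac{2\varepsilon}{t}.$$

Letting $t\to t_*$, we get $\delta t_*\le2\varepsilon/(c-1)$. So in every case $\delta t_*\le\max\{1,2/(c-1)\}\varepsilon$, and Lemma 3.5 with $L=c$ gives the claim.

(2) By Lemma 2.8 and (3.1), part (1) applies with $\alpha=\alpha_\delta$ and $\varepsilon=(1+M)\psi^{-1}(\delta)$.

(3) This is (2) with $M=K_0r$ and $\rho=\infty$. $\square$

Finally, we give conditions under which no selection among the roots is needed. The following theorem requires no source condition for its first estimate. It extends the quasi-optimality of the linear rule [9, 10] to nonlinear operators.

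**Theorem 3.11.** *Let Assumption 2.1 hold, together with one of the following:*

(a) *Assumption 2.3 with $q:=K_0\|x_0-\hat x\|<1$;*

(b) *Assumption 2.4 with any $K$, in which case we put $K_0:=K$.*

*Then every root $\bar\alpha$ of (1.5) satisfies*

$$\|x_{\bar\alpha}^\delta-\hat x\|\le C_3\inf_{\alpha>0}\Big(\|x_\alpha-\hat x\|+\frac\delta\alpha\Big), \tag{3.5}$$

*where $C_3$ depends only on $c$, on $K_0r$ and, in case (a), on $q$. If moreover Assumption 2.5 holds with $B=F'(x_0)$ and $\delta\le a\varphi(a)$, then*

$$\|x_{\bar\alpha}^\delta-\hat x\|\le C_3(2+K_0r)\,\psi^{-1}(\delta). \tag{3.6}$$

*Proof.* *Step 1.* We find $N$ and $\sigma\in(0,\infty]$ such that

$$\|(F'(x)+\alpha I)^{-1}F'(x')\|\le N\quad\text{for }\alpha>0,\ x,x'\in U,\ \|x'-x_0\|\le\|\xi\|+\sigma. \tag{3.7}$$

In case (b), (2.1) gives this with $N=1+2Kr$ and $\sigma=\infty$.

In case (a), let $\sigma:=(1-q)/(2K_0)$, so that $K_0\|x'-x_0\|\le(1+q)/2$. Starting from any $h_0\in X$, Assumption 2.3 provides elements $h_n$ with

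$$F'(x')h_n=F'(x_0)h_n+F'(x')h_{n+1},\qquad\|h_{n+1}\|\le\tfrac{1+q}2\|h_n\|.$$

Summation gives $F'(x')h_0=F'(x_0)v$ with $\|v\|\le2\|h_0\|/(1-q)$. Also $F'(x_0)v=F'(x)k$ with $\|k\|\le(1+K_0r)\|v\|$. So (3.7) holds with $N=2(1+K_0r)/(1-q)$.

*Step 2.* Fix $\alpha>0$. We have $\alpha\xi=\alpha(x_\alpha-\hat x)+F(x_\alpha)-F(\hat x)$, and the segment from $\hat x$ to $x_\alpha$ lies within distance $\|\xi\|$ of $x_0$. Apply $(F'(x)+\alpha I)^{-1}$ for $x\in U$. The mean value inequality and (3.7) give

$$\omega_\infty(\alpha)\le(1+N)\|x_\alpha-\hat x\|.$$

For (3.5), it therefore suffices to bound the error by a multiple of $\varepsilon:=\max\{\omega_\infty(\alpha),\delta/\alpha\}$.

*Step 3.* Let $t:=1/\bar\alpha$ and $s:=\varepsilon/\delta$. Then $d(t)=c\delta$, and $t\le T_0$ by Proposition 2.6(2). Either $t<s$ or Lemma 3.9 applies at $t$, so

$$\delta t\le\max\{1,2/(c-1)\}\varepsilon. \tag{3.8}$$

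If $\varepsilon>\sigma$, we are in case (a) and $\|\xi\|\le2q\varepsilon/(1-q)$. Then (2.6) and (3.8) give the required bound.

Now let $\varepsilon\le\sigma$. We verify the last hypothesis of Lemma 3.5, so suppose that $t<s\le T_0$. By (2.2), the point $x'=u(t)$ is admissible in (3.7). Hence $\|tR_\tau F'(u(t))\|\le N$ for $t\le\tau\le s$. Since $u(t)-x_0=(I+tF'(u(t)))\,t\,u'(t)$, it follows that

$$\|R_\tau(u(t)-x_0)\|\le(1+N)c\delta t.$$

Put $\ell(\tau):=\int_t^\tau d(\theta)\,d\theta$, so that $\|u(\tau)-u(t)\|\le\ell(\tau)$. By (2.7),

$$\tau\,d(\tau)\le(1+N)c\delta t+\ell(\tau).$$

Thus $(\ell(\tau)/\tau)'\le(1+N)c\delta t/\tau^2$ almost everywhere. Integration from $t$ to $s$ gives $\ell(s)\le(1+N)c\varepsilon$. Lemma 3.5 with $L=(1+N)c$, together with (3.8), completes the proof of (3.5).

For (3.6), take $\alpha=\alpha_\delta$ and use Theorem 3.1 and Lemma 2.8. $\square$

## 4. Examples

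In the first example Theorem 3.10 applies, although Assumptions 2.3 and 2.4 fail. We write $e_j$ for the unit vectors of $\ell^2$.

**Example 4.1.** Let $X=\ell^2$, $\hat x=y=0$ and

$$F(x)_j:=2^{-j}x_j+j^{-1}|x_j|^{1/2}x_j.$$

This operator is monotone and of class $C^1$. The equation is ill-posed at $0$, because $F(\theta e_j)\to0$ as $j\to\infty$ for each $\theta$. The derivative is diagonal, with entries $2^{-j}+\frac3{2j}|x_j|^{1/2}$. So Assumption 2.2 holds with $B=\operatorname{diag}(2^{-j})$, $M=1$ and $\rho=\infty$.

Let $0<p\le1$ and $(x_0)_j:=2^{-pj}/(2j)$. Assumption 2.5 holds with $\varphi(\lambda)=\lambda^p$ and $a=1$. Hence

$$\|x_*^\delta-\hat x\|\le2C_2\,\delta^{p/(p+1)}\qquad(\delta\le1).$$

Assumption 2.3 fails for every $K_0$. Indeed, $x=0$ and $h=e_j$ force $\|k\|=\frac3{2j}2^j(x_0)_j^{1/2}$, which is unbounded.

Next we show that the smallest root of (1.5) cannot replace Rule 3.3 in Corollary 3.8.

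**Example 4.2.** Let $X=\mathbb R^2$ and

$$F(\sigma,w):=(f(\sigma),0),\qquad f(\sigma):=\int_0^\sigma\theta^2\sin^2(\pi/\theta)\,d\theta.$$

Then $F$ is monotone and of class $C^1$. Take $x_0=(1,0)$, $y=0$ and $y^\delta=(0,\delta)$. The solution nearest to $x_0$ is $\hat x=0$.

We have $u(t)=(\sigma(t),\delta t)$, where $\sigma(t)+tf(\sigma(t))=1$. For $n\ge2$ put $t_n:=(1-1/n)/f(1/n)$. Then $\sigma(t_n)=1/n$ and $f'(1/n)=0$, so $d(t_n)^2=f(1/n)^2+\delta^2$. Thus $1/t_n$ is a root of (1.5) for

$$\delta=\delta_n:=f(1/n)/\sqrt{c^2-1}\to0.$$

At this root and at every smaller one, the error is at least $\delta_nt_n=(1-1/n)/\sqrt{c^2-1}$, which does not tend to $0$.

Note also that $d(t)>\delta$ for all $t$. So (1.5) would have no root for $c\le1$.

The third example shows that the bound $1$ in Theorem 3.11(a) is sharp. It also shows that the largest root cannot replace Rule 3.3 in Theorem 3.10.

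**Example 4.3.** Let $X=\ell^2$, $\hat x=y=0$, and

$$\lambda_j:=2^{-2^j},\qquad A:=\operatorname{diag}(\lambda_j),\qquad v:=(2^{-j})_{j\ge1},\qquad x_0:=A^{1/2}v.$$

Thus $\lambda_{j+1}=\lambda_j^2$, $\|v\|\le1$, and the first coordinate of $x_0$ is $1/4$. Let $\Pi_n$ be the projection onto the first $n$ coordinates. For $n\ge5$ put

$$p_n:=\lambda_n(A+\lambda_nI)^{-1}x_0,\qquad\mu_n:=\lambda_n^{3/4},\qquad S_n:=\{x:\|\Pi_n(x-p_n)\|\le\lambda_n/4\}.$$

Then $\|p_n\|\le\lambda_n^{1/2}$, and the first coordinate of $p_n$ lies in $[\lambda_n/2,\lambda_n]$. On $S_n$ the first coordinate therefore lies in $[\lambda_n/4,5\lambda_n/4]$. So the sets $S_n$ are disjoint and contain neither $0$ nor $x_0$.

Choose a nonincreasing $C^1$ function $\chi_n$ on $[0,\infty)$ that equals $\mu_n$ near $0$, vanishes on $[\lambda_n/4,\infty)$, and satisfies $|\theta\chi_n'(\theta)|\le\lambda_n/4$. This is possible because $1/\theta$ is not integrable at $0$. Define

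$$F(x):=Ax+\sum_{n\ge5}\chi_n(\|\Pi_n(x-p_n)\|)\,\Pi_n(x-p_n).$$

*The hypotheses.* Let $x\in S_n$ and $\chi:=\chi_n(\|\Pi_n(x-p_n)\|)$. The derivative $E$ of the $n$-th term is self-adjoint, $E=\Pi_nE\Pi_n$, and its spectrum on $\Pi_nX$ lies in $[\chi-\lambda_n/4,\chi]$. Hence $\|E\|\le\max\{\chi,\lambda_n/4\}\le\mu_n$, and the series converges in $C^1$.

On $\Pi_nX$ we have $A+E\ge(\chi+3\lambda_n/4)I$. Outside the sets $S_n$ we have $F'=A$. Thus $F$ is monotone, $F(0)=0$ and $F'(x_0)=A$. Assumption 2.5 holds with $B=A$ and $\varphi(\lambda)=\lambda^{1/2}$, so that $\psi^{-1}(\delta)=\delta^{1/3}$.

For $x\in S_n$, the equation $[F'(x_0)-F'(x)]h=F'(x)k$ reads $(A+E)k=-Eh$. It has a solution $k\in\Pi_nX$ with

$$\|k\|\le\frac{\max\{\chi,\lambda_n/4\}}{\chi+3\lambda_n/4}\|h\|\le\frac{\mu_n}{\mu_n+3\lambda_n/4}\|h\|\le\big(1-\tfrac37\lambda_n^{1/4}\big)\|h\|.$$

On the other hand,

$$\|x-x_0\|\ge\|\Pi_nx_0\|-\|p_n\|-\lambda_n/4\ge\|x_0\|-3\lambda_n^{1/2}\ge(1-12\lambda_n^{1/2})\|x_0\|.$$

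Since $\lambda_n^{1/4}\le2^{-8}<1/28$, we get $\|k\|\le\|x-x_0\|\,\|h\|/\|x_0\|$. So Assumption 2.3 holds on all of $X$, with

$$K_0\|x_0-\hat x\|=1.$$

*The roots.* Take exact data $y^\delta=y$. Since $F(p_n)=Ap_n$, we have $x_{\lambda_n}=p_n$. Moreover $F'(p_n)=A+\mu_n\Pi_n$, so

$$\Delta(\lambda_n)=\lambda_n^2\,\|(A+\mu_n\Pi_n+\lambda_nI)^{-1}(x_0-p_n)\|>0.$$

The $j$-th coordinate of $x_0-p_n$ lies in $[0,\lambda_j^{1/2}v_j]$. For $j\le n$ we use $\lambda_j^{1/2}/(\lambda_j+\mu_n)\le\mu_n^{-1/2}$, and for $j>n$ we use $\lambda_j^{1/2}\le\lambda_n$. This gives $\Delta(\lambda_n)\le\lambda_n^{13/8}$. Hence $\lambda_n$ is a root of (1.5) for

$$\delta=\delta_n:=\Delta(\lambda_n)/c\le\lambda_n^{13/8}.$$

Let $\alpha\ge\lambda_n$. If $x_\alpha\in S_m$ for some $m<n$, then $\|x_\alpha\|\ge\lambda_{n-1}/4=\lambda_n^{1/2}/4$. Otherwise $\|F(x_\alpha)-Ax_\alpha\|\le\lambda_n^{7/4}$, and the $n$-th coordinate of (1.4) gives

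$$\|x_\alpha\|\ge2^{-n-1}\lambda_n^{1/2}-\lambda_n^{3/4}\ge2^{-n-2}\lambda_n^{1/2}.$$

Consequently, at the root $\lambda_n$ and at every larger root,

$$\frac{\|x_\alpha^{\delta_n}-\hat x\|}{\psi^{-1}(\delta_n)}\ge2^{-n-2}\lambda_n^{-1/24}\longrightarrow\infty.$$

So (3.6), and with it (3.5), fails. For the same operator, Rule 3.3 gives $O(\delta^{1/3})$ by Theorem 3.10(3).

The last example shows that Theorem 3.7 can be sharp in order, and that $\sqrt{g(\alpha)}$ cannot be replaced there by $\|x_\alpha-\hat x\|$.

**Example 4.4.** Let $X=\mathbb R\times\mathbb C\times\mathbb R\cong\mathbb R^4$ and

$$F(\sigma,z,w):=(\sigma,\ mz-h(\sigma),\ 0),\qquad m:=\sqrt{\sigma^2+|z|^2},$$

where $h(\sigma):=\sigma^2\exp(i|\sigma|^{-1/2})$ and $h(0):=0$. Since $|h'(\sigma)|\le2|\sigma|+\frac12|\sigma|^{1/2}$, the operator $F$ is of class $C^1$.

Take $D(F)=\{|\sigma|<1/4\}$. There the $\sigma$-derivative of the second component has modulus at most $3|\sigma|+\frac12|\sigma|^{1/2}\le2|\sigma|^{1/2}$. Its $z$-derivative is at least $mI\ge|\sigma|I$. For $k=(k_1,k_2,k_3)$ it follows that

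$$\langle F'(\sigma,z,w)k,k\rangle\ge\big(|k_1|-|\sigma|^{1/2}|k_2|\big)^2\ge0,$$

so $F$ is monotone.

Let $r=1/8$, $\hat x=y=0$ and $x_0=(\sigma_0,0,0)$ with $0<\sigma_0<\sqrt{c^2-1}/(8c)$. Assumption 2.1 holds, and $x_0-\hat x=F'(\hat x)x_0$. For $y^\delta=(0,0,\delta)$, the path is $u(t)=(\sigma,z,\delta t)$, where

$$\sigma=\frac{\sigma_0}{1+t},\qquad z=\frac{t\,h(\sigma)}{1+tm}.$$

Here $|z|\le t\sigma^2\le\sigma$. Hence $tm\le2\sigma_0\le1$ and $|z|\ge t\sigma^2/2$. The argument of $z$ is $\sigma^{-1/2}$, so

$$|z'(t)|\ge\tfrac14\sigma_0^{3/2}\,t\,(1+t)^{-5/2},\qquad|\sigma'(t)|=\sigma_0(1+t)^{-2}.$$

Using the first formula for $t\ge1$ and the second for $t\le1$, we obtain $d(t)\ge\frac18\sigma_0^{3/2}(1+t)^{-3/2}$. Therefore *every* root $\bar\alpha=1/t$ of (1.5) satisfies

$$\|x_{\bar\alpha}^\delta-\hat x\|\ge\delta t\ge\sigma_0(8c)^{-2/3}\delta^{1/3}-\delta.$$

On the other hand, $\|x_\alpha-\hat x\|\le2\sigma_0\alpha$, so $g(\alpha)\le4\sigma_0^2\alpha$ by (2.3). Theorem 3.7 thus gives the matching upper bound $O(\delta^{1/3})$. The a priori choice $\alpha=\sqrt\delta$ gives $O(\delta^{1/2})$. The loss is therefore due to equation (1.5) itself, and some condition such as Assumption 2.2 is needed in Theorem 3.10(2).
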